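# Optimal Regret in Polylogarithmic Time for Online Kernel Learning under Polynomial Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to attain optimal regret in online kernel learning with the hinge loss. Li and Liao (2023) obtained regret $O(\sqrt{\mathcal A_T})$, where $\mathcal A_T$ is the kernel alignment, in polylogarithmic time per round when the eigenvalues of the kernel matrix decay exponentially. We show that polynomial decay suffices. If the decay has degree $p\ge6$, a randomized algorithm attains expected regret $O(\sqrt{L^*}+1)$ in polylogarithmic amortized time, where $L^*\le\mathcal A_T$ is the loss of the best hypothesis. In contrast, every algorithm that predicts by evaluating its hypothesis needs $\tilde\Omega(T^{1/p})$ time per round. For every $p>1$ we determine the number of kernel evaluations needed per prediction: it is $T^{\max\{0,1/p-1/2\}}$ up to logarithmic factors. For arbitrary kernels and time $B\le T^{1/3}$ per round, the minimax regret is $\tilde\Theta(T/B)$, whereas previous algorithms achieve $O(T/\sqrt B)$.

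## 1 Introduction

In online kernel learning, a learner receives an instance $\mathbf x_t$, makes a prediction $\hat y_t$, and then sees a label $y_t\in\{-1,1\}$. It competes with the ball $\mathbb H$ of radius $U$ in a reproducing kernel Hilbert space (RKHS). For the hinge loss $\ell(u,y)=\max\{0,1-uy\}$, the regret is
$$
\mathrm{Reg}(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(f),\qquad L_T(f)=\sum_{t=1}^T\ell(f(\mathbf x_t),y_t),\qquad f\in\mathbb H .
$$

Online gradient descent (OGD) has the optimal regret $O(\sqrt T)$ (Zinkevich 2003), but spends time $O(T)$ per round. Methods with $B$ stored examples or random features have regret $O(\sqrt T+T/\sqrt B)$ (Zhao et al. 2012; Lu et al. 2016).

Li and Liao (2023) asked whether regret $O(\sqrt{\mathcal A_T})$ is possible at polylogarithmic cost. Their algorithm POMDR achieves this when the eigenvalues of the kernel matrix decay exponentially. Under polynomial decay of degree $p$, their method takes time $O(T^{6/p})$ for the same regret.

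Polynomial decay is a real obstacle. A sufficiently accurate hypothesis may need about $T^{1/p}$ support vectors, so even evaluating it is expensive. This leads to the question: *can a learner attain optimal regret in much less time than it takes to evaluate its own hypothesis?*

We show that it can, by predicting a random label $\hat y_t\in\{-1,1\}$. The loss and the comparator class are unchanged. Our results are the following; Table 1 compares them with earlier ones.

1. Our algorithm LONS has expected regret $O(\sqrt{L^*}+1)$ on every sequence. Its amortized time is polylogarithmic if $p\ge 6$. Its amortized number of kernel evaluations is polylogarithmic if $p\ge2+\sqrt3$, and polynomially smaller than $T^{1/p}$ for every $p>1$.
2. Our algorithm OGDS attains regret $\tilde O(\sqrt T)$ with $\tilde O(1+T^{1/p-1/2})$ kernel evaluations per prediction, not counting updates. This is optimal for every $p>1$.
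3. With no assumption on the spectrum, OGDS has regret $\tilde O(T/B+T^{3/4}/B^{1/4})$ in time $O(B)$ per round, updates included. This is optimal for $B\le T^{1/3}$.
4. Under polynomial decay, polylogarithmic space is impossible, and so is polylogarithmic time for learners that evaluate a hypothesis in $\mathbb H$.

| Spectrum | Algorithm | Regret | Per-round time |
|---|---|---|---|
| arbitrary | OGD | $O(\sqrt T)$ | $O(T)$ |
| arbitrary | BOGD, FOGD | $O(\sqrt T+T/\sqrt B)$ | $O(B)$ |
| arbitrary | POMDR | $O(\sqrt{\mathcal A_T}+\sqrt{T\mathcal A_T/B})$ | $O(B)$ |
| arbitrary | **OGDS** | $\tilde O(T/B+T^{3/4}/B^{1/4})$ | $O(B)$ |
| exponential | POMDR | $O(\sqrt{\mathcal A_T})$ | $O(\ln^2T)$ |
| degree $p$ | POMDR without removal | $O(\sqrt{\mathcal A_T})$ | $O(T^{6/p})$ |
| degree $p\ge6$ | **LONS** | $O(\sqrt{L^*}+1)$ | $\mathrm{poly}(\ln T)$ |

*Table 1. A kernel evaluation has unit cost and $U$ is constant. Our bounds hold in expectation, and our running times are amortized.*

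We approximate the hypothesis on nested dictionaries and open the large ones rarely. For prediction this is simple: comparing a number with a uniformly random threshold requires precision $\rho$ with probability only $O(\rho)$.

The update is harder. The kink of the hinge loss is at a fixed place, and the hypothesis may be close to it in every round. We resolve such rounds with small probability and reweight them, which creates a large variance. To cancel it, we shrink the subgradient slightly. This produces a negative term in the regret, which pays for a Newton step although the hinge loss is not exp-concave.

## 2 Related Work

The closest work is Li and Liao (2023), who bound the size of a single approximate linear dependence dictionary (Engel, Mannor, and Meir 2004) by a determinant argument. Liao et al. (2024) prove mistake bounds on a budget. Like them, we use a slightly reduced margin and a learning rate driven by the learner's own mistakes.

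For losses with curvature, online Nyström methods have cost polynomial in the effective dimension (Calandriello, Lazaric, and Valko 2017; Jézéquel, Gaillard, and Rudi 2019). For Lipschitz losses and i.i.d. data, Della Vecchia et al. (2021) obtain excess risk $\tilde O(T^{-1/2})$ with about $T^{1/p}$ Nyström points. These methods use the whole dictionary for every prediction.

Cesa-Bianchi, Mansour, and Shamir (2015) prove lower bounds on the kernel evaluations needed for batch training. One of our hard instances adapts their block matrices.

Several of our tools are known:

- Sampling by squared residuals appears in Deshpande and Vempala (2006) and, online, in Bhaskara et al. (2019).
- Our gradient estimate is a multilevel Monte Carlo estimate (Giles 2008; Rhee and Glynn 2015).
- Refining bounds until a random threshold is decided is the series method (Devroye 1986). DeCoste (2002) used interval bounds to speed up kernel classifiers.
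- The Newton update and its log-determinant analysis follow Hazan, Agarwal, and Kale (2007).
- OGDS combines random eviction (Cavallanti, Cesa-Bianchi, and Gentile 2007) with sparse imitation of a dense predictor (Cotter, Shalev-Shwartz, and Srebro 2013).

## 3 Problem Setting

Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$ and RKHS $\mathcal H$. Write $\phi_t=\kappa(\mathbf x_t,\cdot)$, $\mathbb H=\{f\in\mathcal H:\|f\|\le U\}$ and $L^*=\min_{f\in\mathbb H}L_T(f)$. We assume that $T\ge2$ is known and that $1\le U\le\sqrt T$.

The sequence of examples is arbitrary but fixed in advance. Let $\mathbf K_T$ be its kernel matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\mathbf Y_T$ be its label vector. The kernel alignment is $\mathcal A_T=\operatorname{tr}\mathbf K_T-\frac1T\mathbf Y_T^\top\mathbf K_T\mathbf Y_T$. The eigenvalues *decay with degree* $p>1$ if
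$$
\lambda_i\le C_0\,T\,i^{-p}\quad\text{for all }i. \tag{1}
$$

Kernel evaluations, exact arithmetic operations, square roots and uniform random draws have unit cost. The *per-round time* is the expected total time divided by $T$. The *prediction cost* is the expected number of kernel evaluations between the arrival of $\mathbf x_t$ and the prediction, averaged over $t$. The notation $\tilde O$ hides powers of $\ln T$. In statements that assume (1), the quantities $p,C_0,U$ are constants.

For $\hat y_t\in\{-1,1\}$, the hinge loss is twice the mistake indicator. Any real prediction can be clipped to $[-1,1]$ and randomly rounded to a label without increasing its expected hinge loss.

## 4 Algorithm

We omit the round index when possible. All quantities refer to the state at the start of the round, and all random draws are independent.

### 4.1 Nested dictionaries

Let $J=\lceil\log_2T\rceil$ and $\mu_j=2^{J-j}$. We maintain subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_J$, all initially $\{0\}$. Let $P_j$ be the orthogonal projection onto $V_j$, and put
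$$
d_j=\dim V_j,\qquad r_0=1,\qquad r_j=\|\phi-P_j\phi\|\quad(j\ge1).
$$

At the end of a round, draw $\xi$ uniformly from $[0,1)$. The example is *selected at level $j$* if $\xi<r_j^2/\mu_j$. In that case $\phi$ is added to $V_j,\dots,V_J$.

To *open* level $j$ means to compute $P_j\phi$ and $r_j$. Selection requires opening level $j$ only if $\xi<r_{j-1}^2$.

### 4.2 LONS

The Lazy Online Newton Step keeps a vector $w\in V_J$ with $\|w\|\le W:=4U$, an operator $A\succeq I/\eta$, and a learning rate $\eta\le1/40$. Define
$$
m=1-20\eta,\qquad u_j=\langle w,P_j\phi\rangle,\qquad \rho_j=Wr_j\ \ (j<J),\qquad\rho_J=0 .
$$
Then $|w(\mathbf x)-u_j|\le\rho_j$ and $|u_j-u_{j-1}|\le\rho_{j-1}$.

**Prediction.** Draw $\theta$ uniformly from $[-m,m]$. Open levels $j=1,2,\dots$ until $|u_j-\theta|>\rho_j$, and output $\hat y=\operatorname{sign}(u_j-\theta)$. Almost surely this equals $\operatorname{sign}(w(\mathbf x)-\theta)$.

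**Update.** Put $z_j=yu_j-m$. Let $k$ be the first $j\ge1$ such that $|z_j|>\rho_j$ or $\rho_j\le\eta$. The round is *active* if $z_k\le\rho_k$. With $G=128J(J+11)\ln(1+T)$, define
$$
q_j=\min\Big\{1,\ G\min_{0\le i<j}\big((1+d_i)\,r_{j-1}+r_i^2\big)\Big\}. \tag{2}
$$
These numbers are non-increasing in $j$, and $q_j$ is known once level $j-1$ is open.

Draw $\zeta$ uniformly from $[0,1)$ and open the levels with $\zeta<q_j$. If level $k$ is among them and the round is active, set
$$
\gamma=\frac{\eta}{4\rho_{k-1}},\qquad \sigma=\frac{\gamma}{Wq_k},\qquad v=yP_k\phi,\qquad h=y\sum_{j>k:\ \zeta<q_j}\frac{(P_j-P_{j-1})\phi}{q_j},
$$
and perform the update
$$
g=(1-\gamma)\Big(\frac v{q_k}+h\Big),\qquad A'=A+\sigma\, v\otimes v,\qquad w'=w+A'^{-1}g. \tag{3}
$$
Otherwise put $g=0$ and leave $w,A$ unchanged. Then update the dictionaries.

**Learning rate and restarts.** Let $Z_t=\sum_{s\le t}\big(\ell(\hat y_s,y_s)+\eta_s\|g_s\|\big)$. We take $\eta_t$ to be the largest number of the form $2^{-i}/40$, $i\ge0$, that is at most $U/(40\sqrt{U^2+Z_{t-1}})$.

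Each *epoch* starts with $w=0$ and $A=I/\eta$; the dictionaries are kept. A new epoch starts whenever $\eta$ changes. In addition, we accumulate $\eta\|g\|$ since the last test or restart. When this sum reaches $U$, we *test* whether $\|w\|>3U$, and start a new epoch if so. Since $\|w'-w\|\le\eta\|g\|$, every round starts with $\|w\|\le W$.

### 4.3 OGDS

OGD with Surrogates has parameters $n\in[2,T]$ and $p\ge1$, and two modes.

- In the *plain mode*, $p=1$ and all $V_j$ stay equal to $\{0\}$.
- In the *spectral mode*, $n=T$ and the $V_j$ are those of Section 4.1.

For this algorithm put
$$
J=\lceil\log_2n\rceil,\quad \eta=\frac U{8\sqrt n},\quad M_j=\lceil2^{j/p}\rceil,\quad s_j=\frac U{\sqrt{M_j}},\quad\rho_j=16s_jr_j .
$$
The algorithm keeps a hypothesis $w\in\mathbb H$ and, for each level $j$, a sum $g_j$ of $M_j$ *slots*. All start at zero. The level-$j$ *surrogate* is $\hat g_j=g_j+P_j(w-g_j)$. It is supported on at most $M_j+d_j$ examples.

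**Prediction.** Draw $\theta$ uniformly from $[-1,1]$. Output $\operatorname{sign}(\hat g_j(\mathbf x)-\theta)$ for the first $j$ with $|\hat g_j(\mathbf x)-\theta|>\rho_j$. If there is no such $j$, output $1$.

**Update.** With probability $n/T$ the round is a *training round*, in which we do the following.

1. For each $j$, compute $\delta_j=w(\mathbf x)-\hat g_j(\mathbf x)$. If $|\delta_j|>\rho_j$, overwrite a uniformly random slot of $g_j$ with $s_j\operatorname{sign}(\delta_j)\,\phi/r_j$.
2. If $yw(\mathbf x)<1$, add $\eta y\phi$ to $w$.
3. If $\|w\|>U$, multiply $w$ and all slots by $U/\|w\|$.

## 5 Main Results

### 5.1 The size of the dictionaries

Let $n_j$ be the number of examples selected at level $j$, and let $\Gamma_j=\ln\det(I+\mathrm e\mathbf K_T/\mu_j)$.

**Lemma 1.** *For every integer $l\ge1$, $\Pr[n_j\ge l]\le \mathrm e^{\Gamma_j-l}$. Moreover, $\mathbb E\sum_tr_{t,j}^2\le\mu_j(\Gamma_j+1)$.*

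*Proof.* Fix $S=\{t_1<\dots<t_l\}$. If $t_1,\dots,t_{i-1}$ were selected at level $j$, their features lie in $V_j$. So $t_i$ is selected with conditional probability at most $\operatorname{dist}^2(\phi_{t_i},\operatorname{span}\{\phi_{t_1},\dots,\phi_{t_{i-1}}\})/\mu_j$.

The product of these squared distances is the principal minor $\det\mathbf K_S$. A union bound gives
$$
\Pr[n_j\ge l]\le\sum_{|S|=l}\frac{\det\mathbf K_S}{\mu_j^{l}}\le \mathrm e^{-l}\sum_S\Big(\frac{\mathrm e}{\mu_j}\Big)^{|S|}\det\mathbf K_S=\mathrm e^{\Gamma_j-l}.
$$
Hence $\mathbb En_j\le\Gamma_j+1$. Finally, $\mathbb En_j=\mathbb E\sum_tr_{t,j}^2/\mu_j$. ∎

Under (1), $\Gamma_j\le\int_0^\infty\ln(1+\mathrm eC_02^jx^{-p})\,dx=O(2^{j/p})$. Put $N_j=J(\Gamma_j+10\ln T)$. With probability at least $1-JT^{-10}$, for all $j$ and at all times,
$$
d_j\le n_1+\dots+n_j\le N_j=\tilde O(2^{j/p}). \tag{4}
$$
Also,
$$
\frac1T\,\mathbb E\sum_t r_{t,j}^2=O\big(2^{-j(p-1)/p}\big). \tag{5}
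$$

### 5.2 Regret bound

**Theorem 1.** *There is an absolute constant $C$ such that, on every sequence and for every $f\in\mathbb H$, LONS satisfies*
$$
\mathbb E\,\mathrm{Reg}(f)\le C\big(U\sqrt{L^*}+U^2\big).
$$

The bound has no logarithmic factor and uses no spectral assumption. Since $L^*\le T$, it is always $O(U\sqrt T)$.

It also implies the alignment bound when $\kappa(\mathbf x,\mathbf x)=1$. In that case $\bar f=\frac1T\sum_ty_t\phi_t$ has norm at most $1$ and $L_T(\bar f)=T-T\|\bar f\|^2=\mathcal A_T$. Thus $L^*\le\mathcal A_T$, as observed by Liao et al. (2024).

### 5.3 Computational complexity

**Theorem 2.** *Assume (1). LONS stores $\tilde O(T^{1/p})$ examples in expectation. Its expected number of kernel evaluations, divided by $T$, is*
$$
\tilde O\Big(1+T^{\frac1p-\frac{(p-1)^2}{2p^2}}\Big),
$$
*which is polylogarithmic for $p\ge2+\sqrt3$. If $p\ge6$, its per-round time is $\mathrm{poly}(\ln T)$.*

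LONS does not need to know $p$ or $C_0$. Under exponential decay, $\Gamma_J=O(\ln^2T)$, so its space is polylogarithmic as well.

**Theorem 3.** *OGDS satisfies the following for every $f\in\mathbb H$.*

*(i) Let $2U\le B\le T$. For every kernel and sequence, the plain mode with $n=\min\{B^2/U^2,\sqrt{BT}\}$ has per-round time $O(B)$ and*
$$
\mathbb E\,\mathrm{Reg}(f)=O\Big(\Big(\frac{U^2T}B+\frac{UT^{3/4}}{B^{1/4}}\Big)\ln B\Big).
$$

*(ii) Under (1), the spectral mode has expected regret $O(\sqrt T\ln T)$ and prediction cost $\tilde O(1+T^{1/p-1/2})$. Its updates take polynomial time.*

### 5.4 Lower bounds

A learner is *black-box* if it sees the instances only through kernel values between instances it has received. Both of our algorithms are black-box. A learner is *proper* if it predicts $f_t(\mathbf x_t)$ for some $f_t\in\mathbb H$ fixed before $\mathbf x_t$ arrives. Learners may be randomized.

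**Theorem 4.** *Let $U\ge2$.*

*(i) For every $B\ge U^2$ there is a kernel for which every black-box learner with prediction cost at most $B$ has worst-case expected regret $\Omega(U^2T/B)$. For proper learners the bound is $\Omega(UT/\sqrt B)$.*

*(ii) Fix $p>1$. Suppose a learner has expected regret $\tilde O(\sqrt T)$ for all kernels and sequences satisfying (1) with $C_0=1$. Then, in the worst case over these inputs:*

- *if it is black-box, its prediction cost is $\tilde\Omega(T^{1/p-1/2})$;*
- *if it is black-box and proper, its prediction cost is $\tilde\Omega(T^{1/p})$;*
- *it needs $\tilde\Omega(T^{1/p})$ bits of memory between rounds, even if it can reread its random bits and all past unlabeled instances for free.*

Part (i) matches Theorem 3(i) up to a logarithm for $U^2\le B\le U^{4/3}T^{1/3}$. By part (ii) and Theorem 3(ii), polylogarithmic prediction cost is compatible with regret $\tilde O(\sqrt T)$ exactly when $p\ge2$.

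## 6 Extension: Batch Learning

Suppose the examples are i.i.d. Let $\mathcal E^*=\min_{f\in\mathbb H}\mathbb E\,\ell(f(\mathbf x),y)$ and $\Sigma=\mathbb E[\phi\otimes\phi]$. We return the randomized classifier used in a uniformly random round.

**Corollary 1.** *With LONS, the expected excess hinge risk is $O(U\sqrt{\mathcal E^*/T}+U^2/T)$. If $\lambda_i(\Sigma)=O(i^{-6})$ and $U$ is constant, training takes expected time $\tilde O(T)$ and a test prediction takes expected time $\mathrm{poly}(\ln T)$.*

*Proof.* The state before round $t$ is independent of example $t$. So the expected risk and test time are the averages of the online loss and prediction time. The risk bound follows from Theorem 1, $\mathbb EL^*\le T\mathcal E^*$ and Jensen's inequality.

For $|S|=l$, the Cauchy–Binet formula gives $\mathbb E\det\mathbf K_S=l!\,e_l(\Sigma)$, where $e_l$ is the $l$-th elementary symmetric function of the eigenvalues. Hence $\mathbb E\,\mathrm e^{\Gamma_j}\le\det(I+\mathrm eT\Sigma/\mu_j)$. Therefore Lemma 1, (4) and (5) hold over the joint randomness with $T\Sigma$ in place of $\mathbf K_T$. The proof of Theorem 2 uses the spectrum only through (4) and (5). ∎

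## 7 Conclusion

Optimal hinge regret is attainable in polylogarithmic time per round under polynomial eigenvalue decay, although polylogarithmic space is not. The cost of prediction has a sharp threshold at $p=2$.

Three questions remain open. The threshold for the total time, updates included, is only located between $2$ and $6$. We have not shown that the term $T^{3/4}/B^{1/4}$ is necessary. Finally, our guarantees are in expectation for sequences fixed in advance, and we have not treated adaptive adversaries.

## Appendix A. Proof of Theorem 1

Fix $f\in\mathbb H$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. The level $k$, the numbers $q_j$, and whether the round is active do not depend on the draws of round $t$.

**Basic bounds.** By the minimality of $k$, we have $|z_{k-1}|\le\rho_{k-1}$ and $\rho_{k-1}>\eta$. This also holds for $k=1$, since $|z_0|=m$ and $\rho_0=W$. Put $z=yw(\mathbf x)-m$. Then $|z|,|z_k|\le2\rho_{k-1}$, so
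$$
\gamma\le\tfrac14,\qquad\gamma|z|\le\tfrac\eta2,\qquad\gamma|z_k|\le\tfrac\eta2. \tag{6}
$$

The vectors $(P_j-P_{j-1})\phi$ are orthogonal and have norms at most $r_{j-1}$. Also $q_j\ge\min\{1,Gr_{j-1}\}$. Hence $\|h\|^2\le1+J/G^2\le2$ and $\eta/q_k\le\eta/r_{k-1}\le W$. If $q_j=0$, then $(P_j-P_{j-1})\phi=0$. In an active round we therefore have
$$
\mathbb E_tg=(1-\gamma)\,yP_J\phi,\qquad\mathbb E_t\|g\|\le2.5,\qquad\eta\|g\|\le5U. \tag{7}
$$
In particular $Z_T\le7UT$, and so $\eta_t\ge1/(230\sqrt T)$ for all $t$.

In a round with an update, define
$$
\Delta=\tfrac12\|w-f\|_A^2-\tfrac12\|w'-f\|_{A'}^2,\qquad X=\frac{\langle v,A'^{-1}v\rangle}{q_k^2},\qquad Y=\frac\eta{q_k}.
$$
In other rounds set all three to zero. In every round put $\varepsilon=\langle f,\phi-P_J\phi\rangle$.

**Lemma 2.** *In every round,*
$$
\mathbb E_t\big[m\,\ell(\hat y,y)+\eta\|g\|\big]-\ell(f(\mathbf x),y)\le\mathbb E_t[\Delta+X-Y]+\frac{\varepsilon^2}{4\eta}.
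$$

*Proof.* The mean of $\hat y$ is $w(\mathbf x)/m$ clipped to $[-1,1]$. So $m\,\mathbb E_t\ell(\hat y,y)\le\max\{0,-z\}$. If the round is inactive, then $z\ge z_k-\rho_k>0$ and $g=0$, and the claim holds.

Suppose the round is active. Either $z_k<-\rho_k$, or $|z_k|\le\rho_k\le\eta$. In both cases $z\le2\eta$. By (6),
$$
m\,\mathbb E_t\ell(\hat y,y)\le-z+2\eta\le-(1-\gamma)z+2.5\eta .
$$
Let $b=m-yf(\mathbf x)$. Since $\gamma\le1/2$, we have $\max\{0,c\}\ge(1-\gamma)c+\gamma|c|$ for all real $c$. Taking $c=b+20\eta$ and using $\gamma\le 1/4$ gives
$$
\ell(f(\mathbf x),y)\ge(1-\gamma)b+\gamma|b|+10\eta .
$$
Since $w\in V_J$, we have $-z-b=y\langle f-w,P_J\phi\rangle+y\varepsilon$. Subtract the two displays, and use (7) and $|\varepsilon|\le\eta+\varepsilon^2/(4\eta)$:
$$
m\,\mathbb E_t\ell(\hat y,y)-\ell(f(\mathbf x),y)\le\mathbb E_t\langle g,f-w\rangle-\gamma|b|-6.5\eta+\frac{\varepsilon^2}{4\eta}. \tag{8}
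$$

When the update occurs, expanding $\|w'-f\|^2_{A'}$ gives
$$
\langle g,f-w\rangle=\Delta+\frac\sigma2\langle v,w-f\rangle^2+\frac12\langle g,A'^{-1}g\rangle .
$$
The last term is at most $X+\eta\|h\|^2\le X+2\eta$.

For the middle term, note that
$$
\langle v,w-f\rangle=z_k+b+y\langle f,\phi-P_k\phi\rangle .
$$
This quantity has absolute value at most $5U\le2W$, and its last summand has absolute value at most $\rho_{k-1}/4$. The update has probability $q_k$. So the middle term contributes, in expectation,
$$
\frac\gamma{2W}\langle v,w-f\rangle^2\le\gamma\,|\langle v,w-f\rangle|\le\gamma|b|+\eta .
$$
Thus $\mathbb E_t\langle g,f-w\rangle\le\mathbb E_t[\Delta+X]+\gamma|b|+3\eta$. Substitute this into (8). The terms $\gamma|b|$ cancel, and the remaining $-3.5\eta$ covers $\mathbb E_t\,\eta\|g\|\le2.5\eta$ and $\mathbb E_tY=\eta$. ∎

**Lemma 3.** *In every epoch, $\sum(X-Y)\le U^2/\eta$.*

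*Proof.* If $q_k=1$, then $X\le\eta=Y$.

Consider an update with $q_k<1$. Put $a=r_{k-1}$, and let $i<k$ attain the inner minimum in (2) for $j=k$. Let $D$ be the power of two with
$$
D\le1+d_i+r_i^2/a<2D .
$$
Assign the round to the class $(i,D)$. Since $1/a\le W/\eta\le920T$, we have $D\le2^{J+10}$. So there are at most $J(J+11)$ classes.

We have $q_k\ge GDa$ and $\sigma=\eta/(4W^2aq_k)$. Therefore
$$
X\le\frac{4W^2}{\eta GD}\;\sigma\langle v,A'^{-1}v\rangle. \tag{9}
$$

Fix a class and let $H=I+\eta\sum\sigma\,v\otimes v$, summed over its rounds in the epoch. Let $H_-$ and $H_+$ be the partial sums just before and just after one such round. Then $\eta A'\succeq H_+$, so
$$
\sigma\langle v,A'^{-1}v\rangle\le\eta\sigma\langle v,H_+^{-1}v\rangle=1-\frac{\det H_-}{\det H_+}\le\ln\frac{\det H_+}{\det H_-}.
$$
These terms sum to at most $\ln\det H$.

Let $V$ be the space $V_i$ in the last round of the class, so $\dim V<2D$. The dictionaries only grow. Hence each $v$ in the class is within distance $r_i$ of $V$, where $r_i$ is taken in the round of $v$. Also $\eta\sigma\le\gamma\le1$, so $\|H\|\le1+T$.

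Fischer's inequality bounds the determinant of a positive definite block matrix by the product of the determinants of its diagonal blocks. Apply it to $V\oplus V^\perp$, and use $\ln\det(I+F)\le\operatorname{tr}F$ on $V^\perp$:
$$
\ln\det H\le2D\ln(1+T)+\eta\sum\sigma r_i^2 .
$$
With (9), the sum over the class satisfies
$$
\sum X\le\frac{128U^2\ln(1+T)}{\eta G}+\sum\frac{r_i^2}{aGD}\cdot\frac\eta{q_k}\le\frac{U^2}{\eta J(J+11)}+\sum Y .
$$
Summing over the classes proves the lemma. ∎

**Completing the proof.** Over an epoch that ends with $w_{\rm end}$, the terms $\Delta$ telescope to at most $(U^2-\|w_{\rm end}-f\|^2)/(2\eta)$.

If a test ends the epoch, then $\|w_{\rm end}-f\|\ge2U$, and Lemma 3 gives $\sum(\Delta+X-Y)\le0$. For each value of $\eta$ there is at most one other epoch, and it contributes at most $3U^2/(2\eta)$. Hence
$$
\sum_t(\Delta_t+X_t-Y_t)\le 3U^2/\eta_T .
$$

Selection at level $J$ has probability $r_J^2$ and increases $\|P_Jf\|^2$ by $\varepsilon^2/r_J^2$. If $r_J=0$, then $\varepsilon=0$. So $\varepsilon_t^2$ is at most the conditional expected increase of $\|P_Jf\|^2$ in round $t$. These increases are nonnegative and sum to at most $U^2$. Since $\eta_t$ is determined before round $t$ and is non-increasing,
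$$
\mathbb E\sum_t\varepsilon_t^2/\eta_t\le U^2\,\mathbb E[1/\eta_T].
$$

Let $\Lambda_t=U^2+\sum_{s\le t}\ell(\hat y_s,y_s)$. Then $\Lambda_t\le3\Lambda_{t-1}$, so
$$
\sum_t(1-m_t)\,\ell(\hat y_t,y_t)\le\frac U2\sum_t\frac{\Lambda_t-\Lambda_{t-1}}{\sqrt{\Lambda_{t-1}}}\le2U\sqrt{U^2+Z_T}.
$$

Finally, $1/\eta_T\le80\sqrt{U^2+Z_T}/U$. Summing Lemma 2 and applying Jensen's inequality gives
$$
\mathbb EZ_T-L_T(f)\le262\,Ux,\qquad\text{where }x=\sqrt{U^2+\mathbb EZ_T}.
$$
This implies $x\le263U+\sqrt{L_T(f)}$. The learner's total loss is at most $Z_T$. Taking $f$ to be a minimizer of $L_T$ proves the theorem. ∎

## Appendix B. Computing, and Proof of Theorem 2

**Representation.** Order the stored examples by the lowest level at which they were selected, and apply Gram–Schmidt, skipping dependent vectors. The first $d_j$ basis vectors then span $V_j$. Opening level $j$ takes $O(1+d_j)$ kernel evaluations and one triangular solve of size $d_j$.

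In this basis, write the restriction of $A$ to $V_J$ as $RR^\top$ with $R$ *upper* triangular. We store $R$ and $c=R^\top w$, but not $w$. Split the coordinates after position $d_j$:
$$
R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad c_1=R_{11}^\top w_1,\qquad c_2=R_{12}^\top w_1+R_{22}^\top w_2 .
$$
Thus $w_1$, and hence $u_j$, can be computed in time $O(d_j^2)$.

Suppose $v,g\in V_j$. Adding $\sigma vv^\top$ to $A$ changes only $R_{11}$, through the rank-one Cholesky update $R_{11}'R_{11}'^\top=R_{11}R_{11}^\top+\sigma v_1v_1^\top$. By (3), $c'=R'^\top w-R'^{-1}g$, that is,
$$
c_1'=R_{11}'^\top w_1-R_{11}'^{-1}g_1,\qquad c_2'=c_2 .
$$
So a round whose deepest open level is $j$ takes time $\tilde O(1+d_j^2)$, even though every coordinate of $w$ may change.

**Opening levels.** The total time is always $\tilde O(T^4)$, so the event that (4) fails contributes $O(1)$ to the expectation.

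Given the past, level $j$ is opened for prediction with probability at most $\rho_{j-1}/m\le8Ur_{j-1}$. It is opened for the update with probability $q_j$, and for selection with probability $r_{j-1}^2$. For every $i<j$, the sum of these is at most
$$
(G+9U)\big((1+d_i)\,r_{j-1}+r_i^2\big).
$$
Take $i=\lfloor j(p-1)/(2p)\rfloor$ and put $\beta=(p-1)^2/(2p^2)$. By (4), (5) and Cauchy–Schwarz, the expected average of this bound over the rounds is
$$
\tilde O\big(2^{i/p}\,2^{-j(p-1)/(2p)}+2^{-i(p-1)/p}\big)=\tilde O(2^{-j\beta}).
$$
Level $j$ therefore costs $\tilde O(2^{j(1/p-\beta)})$ kernel evaluations and $\tilde O(2^{j(2/p-\beta)})$ time per round. The first exponent is nonpositive for $p\ge2+\sqrt3$, and the second for $p\ge3+2\sqrt2$.

**Dictionary changes.** When an example is selected, we extend the stored Gram matrix and rebuild the basis, $R$ and $c$ in time $O(N_J^3)$. This happens at most $N_J$ times.

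The total is $\tilde O(T^{2/p})$ kernel evaluations and $\tilde O(T^{4/p})$ time. The former is within the claimed bound because $2/p-1\le1/p-\beta$. The latter is $\tilde O(T)$ for $p\ge4$.

**Tests and restarts.** Each takes time $O(N_J^2)$ and no kernel evaluations. Consider the rounds with a given value of $\eta$. By the definition of $\eta_t$, their sum $\sum\eta\|g\|$ is at most $U^2/(40\eta)^2+5U$. By (7), its expectation is at most $2.5\eta T$.

The expected number of tests in these rounds is therefore $O(\min\{\eta^{-2},\eta T\})=O(T^{2/3})$. There are $O(\ln T)$ values of $\eta$. The total time is $\tilde O(T^{2/3+2/p})$, which is $\tilde O(T)$ for $p\ge6$. ∎

## Appendix C. Proof of Theorem 3

Define $\delta_j=w(\mathbf x)-\hat g_j(\mathbf x)$ in every round, whether or not the algorithm computes it.

**Lemma 4.** *For every level $j$, $\ \mathbb E\sum_t|\delta_{t,j}|\,\mathbb 1\{|\delta_{t,j}|>\rho_{t,j}\}\le33\eta T$.*

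*Proof.* Drop the index $j$. Since $M\le2n$, we have $\eta\le s/4$. Let $Q=I-P$ and $F=Q(w-g)$, so that $\delta=\langle F,\phi\rangle$. Every slot $a$ satisfies $\|Qa\|\le s$. Neither rescaling nor dictionary growth increases $\|F\|$ or $\|Qa\|$.

In a training round with $|\delta|\le16sr$, the potential $\|F\|^2$ increases by at most $2\eta|\delta|+\eta^2\le33\eta s$.

In a training round with $|\delta|>16sr$, the evicted slot has mean $g/M$. The expected increase is at most
$$
2\eta|\delta|-\frac{2s|\delta|}r+\frac2M\langle F,Qg\rangle+(\eta+2s)^2 .
$$
The first term is at most $s|\delta|/(2r)$. Since $\langle Qw-Qg,Qg\rangle\le U^2/4$, the last two terms total at most $6s^2\le s|\delta|/(2r)$. So the expected increase is at most $-s|\delta|/r\le-s|\delta|$.

The potential starts at zero and stays nonnegative. Hence the sum in the lemma, restricted to training rounds, has expectation at most $33\eta n$. Each round is a training round with probability $n/T$, independently of its starting state. Multiplying by $T/n$ gives the claim. ∎

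**Regret.** The OGD bound on the training rounds, rescaled in the same way, gives
$$
\mathbb E\sum_t\ell(w_t(\mathbf x_t),y_t)-L_T(f)\le\frac Tn\Big(\frac{U^2}{2\eta}+\frac{\eta n}2\Big)=O\Big(\frac{UT}{\sqrt n}\Big).
$$
The label $\operatorname{sign}(w(\mathbf x)-\theta)$ has expected loss at most $\ell(w(\mathbf x),y)$. The output of OGDS can differ from it in two ways.

- No level decides. This has probability at most $\rho_J$.
- For some $j$, $|\delta_j|>\rho_j$ and $\theta$ lies between $w(\mathbf x)$ and $\hat g_j(\mathbf x)$. For each such $j$, this has probability at most $|\delta_j|/2$.

A disagreement costs at most $2$. By Lemma 4,
$$
\mathbb E\,\mathrm{Reg}(f)\le O\Big(\frac{JUT}{\sqrt n}\Big)+2\,\mathbb E\sum_t\rho_{t,J}.
$$
In both modes, $\frac1T\mathbb E\sum_t\rho_{t,j}=O(U2^{-j/2})$. This follows from $r_j\le1$ in the plain mode and from (5) in the spectral mode. So the regret is $O(UT\ln n/\sqrt n)$.

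**Cost.** Prediction reaches level $j\ge2$ with probability at most $\rho_{j-1}$. It then uses $O(M_j+d_j)$ kernel evaluations.

In the plain mode, prediction takes expected time $\sum_jO(U2^{j/2})=O(U\sqrt n)$. A training round takes expected time $O(n)$. The per-round time is thus $O(U\sqrt n+n^2/T)$, and the choice of $n$ gives (i).

In the spectral mode, the coefficients of each $\hat g_j$ are computed before $\mathbf x_t$ arrives. By (4), the prediction cost is $\sum_j\tilde O(2^{j/p-j/2})$, which gives (ii). ∎

## Appendix D. Proof of Theorem 4

Call $\ell(1,y)-\ell(u,y)$ the *advantage* of a prediction $u$. The regret is the comparator's total advantage minus the learner's. Clipping $u$ to $[-1,1]$ cannot decrease the advantage, which then equals $y(u-1)$. Hence a constant prediction has nonpositive expected advantage whenever $\Pr[y=-1]\le1/2$.

### D.1 Kernel evaluations

Let $N\ge U^2$ be a multiple of $4$ and let $\omega\in(0,1]$. On $\{1,\dots,N\}$ define
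$$
\kappa(c,c')=\tfrac12\big(1+\omega\mathbb 1\{c=c'\}\big).
$$
The squared norm of $f$ is the minimum of $2\beta_0^2+\frac2\omega\sum_{c\ge1}\beta_c^2$ over representations $f(c)=\beta_0+\beta_c$.

Draw the instances uniformly and independently, with $y=-1$ exactly when $c\le N/4$. Put $b=U\sqrt{\omega/N}\le1$. The function $f(c)=1-b\,\mathbb 1\{c\le N/4\}$ has squared norm at most $2+U^2/2\le U^2$. Its expected advantage is $b/4$ per round.

Fix a round, the past, and the learner's random bits. An informative kernel evaluation tests whether $\mathbf x_t$ equals one particular value. Let $S$ be the set of values tested when all answers are negative. Let $E$ be the expected number of evaluations before the prediction. Then
$$
E\ge\tfrac12\min\{|S|,N/2\},
$$
and the prediction equals a constant $u_0$ outside $S$.

*General learners.* If $|S|\le N/2$, at most half of the values outside $S$ are negative. The expected advantage is then at most $2|S|/N\le4E/N$. If $|S|>N/2$, it is at most $1/2\le4E/N$.

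*Proper learners.* Write $f_t=\beta_0+\beta_c$ with $\sum_{c\ge1}\beta_c^2\le\omega U^2/2$. If $|S|\le N/2$, then $\frac N2(u_0-\beta_0)^2\le\omega U^2/2$. By the triangle inequality,
$$
\sum_{c\in S}(f_t(c)-u_0)^2\le2\omega U^2 .
$$
The hinge loss is 1-Lipschitz. Comparing with the constant $u_0$ and using Cauchy–Schwarz, the expected advantage is at most $U\sqrt{2\omega|S|}/N\le2b\sqrt{E/N}$. If $|S|>N/2$, comparing with the constant $\beta_0$ gives at most $b/\sqrt2\le2b\sqrt{E/N}$.

Let $B$ bound the prediction cost averaged over this distribution. Summing over rounds, with Jensen's inequality in the proper case, gives
$$
\mathbb E\,\mathrm{Reg}(f)\ge bT/8\quad\text{if } B\le bN/32,\ \text{ or if the learner is proper and }B\le N/256. \tag{10}
$$

For (i), take $\omega=1$. Let $N$ be $(32B/U)^2$ for general learners and $256B$ for proper ones, rounded up to a multiple of $4$.

For (ii), let $\bar R=\sqrt T\ln^{c}T$ bound the regret, and take $\omega=N^{1-p}$, so that $b=UN^{-p/2}$. Choose $N=\Theta((T/\bar R)^{2/p})$ with $bT/8\ge2\bar R$.

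The matrix $\mathbf K_T$ has rank at most $N$ and $\lambda_1\le T$. If no value occurs more than $2T/N$ times, then $\lambda_2\le TN^{-p}$, so (1) holds with $C_0=1$. By Chernoff's bound this fails with probability $\exp(-T^{\Omega(1)})$. That event is negligible, since we may assume losses of at most $1+U$ and at most $T$ evaluations per prediction.

Now (10) forces prediction cost $\Omega(bN)=\tilde\Omega(T^{1/p-1/2})$ in general, and $\Omega(N)=\tilde\Omega(T^{1/p})$ for proper learners.

### D.2 Memory

On $\{-1,1\}^N$ let
$$
\kappa(\mathbf x,\mathbf x')=\tfrac12\big(1+(N+1)^{-p}\langle\mathbf x,\mathbf x'\rangle\big).
$$
Draw the instances and a secret $\mathbf s$ uniformly and independently. Put $\psi(\mathbf x)=\langle\mathbf s,\mathbf x\rangle/\sqrt N$, and set $y=-1$ exactly when $\psi(\mathbf x)<-2$.

Let $b=\frac12(N+1)^{-p/2}$. For large $N$, the function $f=1+b(\psi+2)$ has squared norm at most $2(1+2b)^2+\frac12\le U^2$. Its expected advantage is $b\,\mathbb E\max\{0,-2-\psi\}$, which is $\Omega(b)$ by the central limit theorem. Choose $N=\Theta((T/\bar R)^{2/p})$ so that its total expected advantage is at least $2\bar R$.

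The $T\times N$ data matrix has norm at most $\sqrt T+O(\sqrt N+\tau)$ with probability at least $1-2\mathrm e^{-\tau^2}$ (Vershynin 2018, Theorem 4.6.1). So its squared norm is at most $2T$, except with probability $\mathrm e^{-\Omega(T)}$. On this event (1) holds with $C_0=1$, because $\mathbf K_T$ has rank at most $N+1$ and $\lambda_2\le T(N+1)^{-p}$.

Suppose the learner keeps $M$ bits. By random rounding, we may assume it predicts labels. Fix a round, the learner's random bits, and the past instances. The memory state then partitions the secrets into at most $2^M$ sets $\mathcal S$. For each, let $\mathcal X_{\mathcal S}$ be the set of instances on which the learner predicts $-1$.

The sets $\mathcal S$ of density below $2^{-M}/T$ contribute at most $2/T$ to the expected advantage. So do those for which $\mathcal X_{\mathcal S}$ has density below $1/T$.

For the remaining sets we use the level-2 inequality (O'Donnell 2014, Section 9.5). If $\mathbf a$ is uniform on a subset of $\{-1,1\}^N$ of density $\alpha$, then
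$$
\sum_{i\ne j}(\mathbb E\,a_ia_j)^2\le C\ln^2(\mathrm e/\alpha)
$$
for an absolute constant $C$. By Cauchy–Schwarz, on $\mathcal S\times\mathcal X_{\mathcal S}$,
$$
\mathbb E\,\psi^2=1+\frac1N\sum_{i\ne j}\mathbb E[s_is_j]\,\mathbb E[x_ix_j]\le1+\frac{C\ln(\mathrm e2^MT)\ln(\mathrm eT)}N .
$$
If $M\le c'N/\ln T$ for a small constant $c'$ and $T$ is large, this is at most $2$. Markov's inequality then gives $\Pr[y=-1]\le1/2$ on $\mathcal S\times\mathcal X_{\mathcal S}$, so these sets contribute no advantage.

The learner's total expected advantage is thus at most $4$. Its expected regret therefore exceeds $\bar R$ on some sequence satisfying (1), a contradiction. Hence $M=\Omega(N/\ln T)=\tilde\Omega(T^{1/p})$. ∎
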